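# Semidefinite representations of square-root size for the Fermat–Weber problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the size of an exact semidefinite formulation of the Fermat–Weber problem depends on the number $n$ of demand points. The known formulations have total matrix order at least linear in $n$. We prove that, in any fixed dimension, one linear matrix inequality of order $n^{1/2+o(1)}$ suffices, whatever the positions and weights of the points. This holds for the Euclidean and rectilinear norms, for the $\ell_\tau$ norms with $\tau=r/s\le 4/3$ and $r$ even, and for mixtures of them. The exponent $1/2$ is optimal for every instance with distinct points and positive weights, if $\tau>1$ and the dimension is at least two.

## 1 Introduction

The Fermat–Weber problem is the oldest model of continuous location. Given demand points $a_1,\dots,a_n\in\mathbb R^d$ and weights $\omega_i\ge0$, one minimizes
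$$F(x)=\sum_{i=1}^n\omega_i\|x-a_i\|_\tau. \tag{1}$$
For decades the usual tools were Weiszfeld's iteration and its variants. Conic programming offers another route: an exact semidefinite description of the epigraph of $F$ can be inserted in any larger model, as an objective or as a constraint.

For the Euclidean plane, Nie, Parrilo and Sturmfels [14] describe this epigraph by a linear matrix inequality (LMI) of order $2^n$, and by one of order $2n$ with auxiliary variables. For rational $\tau=r/s$, Blanco, Puerto and El Haj Ben Ali [5] represent (1), and every convex ordered median function, with $O(nd\log r)$ LMIs of order three together with linear constraints. Wang [17] and Blanco and Martínez-Antón [4] later reduced the number of cones spent on each power inequality. In the lifted formulations of all these works each distance has cones of its own, so the total order is at least linear in $n$.

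Much less is known about what is necessary. Gouveia, Parrilo and Thomas [9] and Fawzi and Safey El Din [8] bound the order from below in terms of algebraic degree. The bound in [8] is the square root of the logarithm of the degree, and it is shown there to be tight for random spectrahedra of growing dimension. On the constructive side, a single Euclidean ball in $\mathbb R^n$ has a representation of order about $2\sqrt n$ (see [16], and Li and Shu [12] for the exact value). That construction handles a sum of squares with constant coefficients. It does not apply to a sum of $n$ norms, whose epigraph has $n$ conical singularities at arbitrary places.

It is therefore natural to ask whether each demand point really needs its own rows of the matrix. To our knowledge this question has not been considered. We show that it does not. Call $\tau$ *admissible* if $\tau\in\{1,2\}$, or if $\tau=r/s\in(1,4/3]$ in lowest terms with $r$ even. For fixed $d$ and admissible $\tau$, we represent the epigraph of (1) by one LMI of order
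$$\sqrt n\,\exp\!\big(O(\sqrt{\log n\,\log\log n})\big). \tag{2}$$
No separation, genericity or size condition is imposed on the data. We also prove that order $\Omega(\sqrt n)$ is necessary when $d\ge2$ and $\tau>1$.

The proof borrows several known ideas. Representations are obtained from factorizations, as in Yannakakis [18] and [9]. Many squares are stored in one matrix by the construction of Behrend [3] and Ruzsa and Szemerédi [15], much as progression-free sets isolate independent products in fast matrix multiplication [7]. Distances are expanded on a hierarchy of blocks, as in the fast multipole method [10]. Assouad's embedding theorem [1] removes all dependence on the spacing of the points. For linear extensions of random low-dimensional polytopes and of cyclic polygons, a square-root law was proved by other methods in [11].

The rest of the paper has four sections. Section 2 packs a sum of squares with variable coefficients into a small matrix. Section 3 brings the Fermat–Weber problem to that form and proves (2). Section 4 contains the lower bound, and Section 5 the conclusions.

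## 2 Weighted sums of squares in a single matrix

We write $|\cdot|$ for the Euclidean norm, $\mathbb S^m$ for the real symmetric matrices of order $m$, and $[n]=\{1,\dots,n\}$.

A *representation of order $m$* of a set $E\subset\mathbb R^D$ is an affine subspace $\mathcal L\subset\mathbb R^D\times\mathbb S^m$ such that
$$E=\{z:\ (z,X)\in\mathcal L\text{ for some }X\succeq0\}.$$
If $E$ has interior points, parametrizing $\mathcal L$ turns this into one LMI of order $m$ in $z$ and at most $m^2$ auxiliary variables, with no other constraint. Several LMIs can be merged block-diagonally, and their orders add.

For a function $S(x,y)\ge0$, let $\operatorname{rk}(S)$ be the least $m$ such that $S(x,y)=\operatorname{tr}(A(x)B(y))$ with positive semidefinite $A(x),B(y)\in\mathbb S^m$. No regularity of $A$ or $B$ is required. Clearly $\operatorname{rk}$ is subadditive. The following is the easy half of the factorization theorem of [9], written for epigraphs.

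**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R$. For each $y\in\mathbb R^d$ let $F_y\le F$ be an affine function with $F_y(y)=F(y)$, and put $S(x,y)=F(x)-F_y(x)$. Then the epigraph of $F$ has a representation of order $\operatorname{rk}(S)+1$.*

*Proof.* Consider the conditions $X\succeq0$, $\sigma\ge0$ and
$$t-F_y(x)=\sigma+\operatorname{tr}(XB(y))\qquad\text{for all }y.$$
The equations define an affine subspace. If $t\ge F(x)$, the conditions hold with $X=A(x)$ and $\sigma=t-F(x)$. Conversely, the equation with $y=x$ gives $t\ge F(x)$. $\square$

We next need a pattern for placing entries in a matrix. It is the Behrend–Ruzsa–Szemerédi construction, and we include the proof.

**Lemma 2.** *Let $B\ge1$ and $T,g\ge2$ be integers. There is an array with at most $(4T)^{2g}B^{1/2+1/g}$ rows, and at most that many columns, in which each $b\in[B]$ is assigned a row $\mu_b$ and a set $C_b$ of $T$ columns, so that:*

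1. *The cells $(\mu_b,\nu)$ with $b\in[B]$ and $\nu\in C_b$ are all distinct. We call them occupied.*
2. *If $\nu\ne\nu'$ belong to $C_b$, then $\mu_b$ is the only row with occupied cells in both columns.*

*Proof.* Let $\ell=\lceil(gB)^{1/(2g-2)}\rceil$. Some sphere centered at the origin contains a set $\Sigma$ of at least $\ell^{g-2}/g$ points of $[\ell]^g$. Identify $[B]$ with $B$ of the pairs $(\mu,\sigma)\in[\ell]^g\times\Sigma$. Assign to such a pair the row $\mu$ and the columns $(t,\mu+t\sigma)$, $t\in[T]$. The numbers of rows and of columns are at most
$$T(T+1)^g\ell^g\le T(2T)^g\,2^g g\,B^{1/2+1/g}\le(4T)^{2g}B^{1/2+1/g}.$$

An occupied cell determines $\mu$, $t$ and $\sigma$, which gives 1. For 2, suppose that
$$\mu'+t\sigma_1=\mu+t\sigma,\qquad \mu'+t'\sigma_2=\mu+t'\sigma,$$
with $t<t'$ and $\sigma_1,\sigma_2\in\Sigma$. Then $\sigma_2=(1-t/t')\sigma+(t/t')\sigma_1$. The three points lie on a sphere, so $\sigma_1=\sigma$ and $\mu'=\mu$. $\square$

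Fix functions $L_1(x),\dots,L_h(x)$. Let $\mathcal Z$ be the linear space of all functions of the form
$$f(x)+\sum_{l=1}^hL_l(x)\,g_l(y), \tag{3}$$
with $f,g_1,\dots,g_h$ arbitrary.

**Theorem 3.** *Let $Z_1,\dots,Z_B$ be nonempty vectors with entries in $\mathcal Z$, having $N$ entries in total. Let $T\ge2$ be an integer, and let $\delta_b(x)$ be functions such that, for every $x$,*
$$\sum_b\max(\delta_b(x),0)\le\frac{T-1}2,\qquad \sum_b\max(-\delta_b(x),0)\le\frac12. \tag{4}$$
*Then, for every integer $g\ge2$,*
$$\operatorname{rk}\Big(\sum_b(1+\delta_b(x))\,|Z_b(x,y)|^2\Big)\le2(h+1)(2+\log_4N)(4T)^{2g}N^{1/2+1/g}.$$

*Proof.* Put a vector in class $k\ge0$ if its length lies in $(4^{k-1},4^k]$. There are at most $2+\log_4N$ classes, and (4) holds within each. By subadditivity it suffices to treat one class. It has at most $\min(N,4^{1-k}N)$ members. Write each of them as a $2^k\times2^k$ matrix, padding with zeros.

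Take the array of Lemma 2 for this class. Let $M(x,y)$ be the block matrix with $Z_b$ in the cells $(\mu_b,\nu)$, $\nu\in C_b$, and zeros elsewhere. After padding the array, $M$ is square of order
$$m\le2(4T)^{2g}N^{1/2+1/g}.$$

Let $E_b$ be the matrix indexed by the columns of the array whose $(\nu,\nu')$ entry is $1$ if $\nu\neq\nu'$ both lie in $C_b$, and $0$ otherwise. Its eigenvalues belong to $\{T-1,0,-1\}$. Hence (4) gives
$$D(x):=\Big(I+\sum_b\frac{\delta_b(x)}{T-1}E_b\Big)\otimes I_{2^k}\succeq0.$$
The two properties in Lemma 2 give
$$\operatorname{tr}(MM^{\mathsf T})=T\sum_b|Z_b|^2,\qquad \operatorname{tr}\big(M(E_b\otimes I)M^{\mathsf T}\big)=T(T-1)|Z_b|^2.$$
Therefore $\operatorname{tr}(MDM^{\mathsf T})=T\sum_b(1+\delta_b)|Z_b|^2$.

By (3) we can write $M=M_0(x)+\sum_lL_l(x)M_l(y)=U(y)V(x)$, where
$$U=\begin{pmatrix}I&M_1&\cdots&M_h\end{pmatrix},\qquad V=\begin{pmatrix}M_0^{\mathsf T}&L_1I&\cdots&L_hI\end{pmatrix}^{\mathsf T}.$$
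The matrices $A(x)=VDV^{\mathsf T}/T$ and $B(y)=U^{\mathsf T}U$ give a factorization of order $(h+1)m$. $\square$

**Example 4.** For $T=2$, six scalars can be placed in three rows:
$$M=\begin{pmatrix}Z_1&Z_1&0&Z_4&Z_4&0\\0&Z_2&Z_2&0&Z_5&Z_5\\Z_6&0&Z_3&Z_3&0&Z_6\end{pmatrix}.$$
The inner product of columns $b$ and $b+1$ (modulo 6) is $Z_b^2$. Let $D$ have unit diagonal, entries $D_{b,b+1}=D_{b+1,b}=\delta_b$, and zeros elsewhere. Then $\operatorname{tr}(MDM^{\mathsf T})=2\sum_b(1+\delta_b)Z_b^2$. Thus each coefficient is controlled by one off-diagonal entry of $D$, which is the source of the quadratic saving.

## 3 A compact representation of the Fermat–Weber problem

In this section we bring $F(x)-F_y(x)$ to the form required by Theorem 3. All constants depend only on $d$ and $\tau$, and $n$ is large.

A *kernel* is a function on $\mathbb R^d\times[n]$. A partition of $\mathbb R^d\times[n]$ into nonempty rectangles $R\times J$ is *light* if each $x$ and each $i$ occurs in at most $(\log n)^{O(1)}$ rectangles. Here $R\subset\mathbb R^d$ and $J\subset[n]$ are arbitrary sets. Subdividing each rectangle of a light partition by a light partition gives a light partition. In particular, a bounded number of light partitions have a light common refinement.

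A kernel is *analytic* on $R\times J$ if it equals $H(\varphi(x),\psi(i))$ there, where:

- $\varphi:R\to[0,1]^k$ and $\psi:J\to[0,1]^k$ are arbitrary maps;
- $H$ is real analytic on a neighborhood of the cube $[0,1]^{2k}$;
- $k$ and $H$ come from a finite list that depends only on $d$ and $\tau$.

It is a *unit* if, moreover, $H>0$ on the whole cube. We use the same terms for symmetric matrix valued kernels, reading $H>0$ as positive definite.

A scalar kernel is *prepared* if, on each rectangle of some light partition, it is either identically zero or of the form $\pm f(x)g(i)\cdot(\text{unit})$ with $f,g>0$. The name is taken from the preparation theorems of subanalytic geometry [13]. The operations in the next lemma will be used a bounded number of times, with fixed exponents.

**Lemma 5.**

1. *Products of prepared kernels are prepared. So are real powers of their absolute values, with the value $0$ kept at zeros.*
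2. *The sum of two nonnegative prepared kernels is prepared.*
3. *Every kernel of the form $f(x)-g(i)$ is prepared.*
4. *A prepared kernel bounded in absolute value by a constant is analytic on each rectangle. It is a unit on each rectangle where it is also bounded below by a positive constant.*

*Proof.* Statement 1 is immediate. For the others we use two observations.

*(a) The sign of $f(x)-g(i)$ is constant on the rectangles of a light partition.* Let $g_1<\dots<g_p$ be the values of $g$, and put $g_0=-\infty$ and $g_{p+1}=\infty$. Give the code $2l$ to the number $g_l$ and the code $2l+1$ to the numbers in $(g_l,g_{l+1})$. Write all codes in binary with the same number $O(\log n)$ of digits. Classify the pairs $(x,i)$ by the longest common prefix of the codes of $f(x)$ and $g(i)$, and by the next digit of the code of $f(x)$, if there is one. The classes are rectangles of constant sign, and each $x$ or $i$ occurs in $O(\log n)$ of them.

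*(b) If $f,g>0$ and $f(x)g(i)\le1$ on $R\times J$, then $f(x)g(i)=\varphi_0(x)\psi_0(i)$ with both factors in $[0,1]$.* Indeed, divide $g$ by its maximum on $J$ and multiply $f$ by the same number.

To prove 2, consider a rectangle on which the two kernels are $f_1g_1H_1$ and $f_2g_2H_2$, with units $H_1,H_2$. Apply (a) to $(f_1/f_2)(x)-(g_2/g_1)(i)$. On each resulting rectangle we have, say, $f_2g_2\le f_1g_1$. By (b) the sum equals $f_1g_1(H_1+\varphi_0\psi_0H_2)$, and the last factor is a unit.

To prove 3, apply (a). On a rectangle where $f>g$, put $t=\max_Jg$ and write
$$f(x)-g(i)=(f(x)-t)+(t-g(i)).$$
A nonnegative function of one argument is prepared, as one sees by splitting off its zero set. So 2 applies. The case $f<g$ is symmetric.

To prove 4, note that units lie between positive constants. Thus $fg\le C$ for a constant $C$, and $fg=C\varphi_0\psi_0$ by (b). If the kernel is also bounded below by a positive constant, then $\varphi_0,\psi_0\in[c,1]$ for a constant $c>0$. Rescaling this interval to $[0,1]$ gives a unit. $\square$

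The next lemma links these notions with Theorem 3. Its proof truncates a power series, but the remainder is retained, so the factorization is exact.

**Lemma 6.** *Let $h$ and $p$ be constants, and let $W_1,\dots,W_n\in\mathcal Z^p$. Let $G(x,i)\in\mathbb S^p$ be a unit on each rectangle of a light partition. Then*
$$\operatorname{rk}\Big(\sum_{i=1}^nW_i(x,y)^{\mathsf T}G(x,i)\,W_i(x,y)\Big)\le\sqrt n\,\exp\!\big(O(\sqrt{\log n\log\log n})\big).$$

*Proof.* By compactness there are constants $c,\varrho,\Gamma>0$ such that every $H$ that occurs has two properties. First, $H\succeq2cI$ on the cube. Second, for each $(\varphi_0,\psi)$ in the cube, $H(\cdot,\psi)$ is holomorphic, with operator norm at most $\Gamma$, on the closed polydisc of radius $\varrho$ about $\varphi_0$. Choose a constant $\varepsilon>0$ with
$$\Gamma\sum_{\alpha\in\mathbb N^k\setminus\{0\}}(2\varepsilon)^{|\alpha|}\le c,$$
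where $|\alpha|$ is the degree of the multi-index. Put $\gamma_\alpha=\Gamma\varepsilon^{|\alpha|}$.

Cut $[0,1]^k$ into a constant number of boxes of side at most $\varepsilon\varrho$. Subdivide each rectangle according to the box that contains $\varphi(x)$. On each new rectangle $\varphi(x)=\varphi_0+\varepsilon\varrho\,\xi(x)$ with $\xi(x)\in[-1,1]^k$. Cauchy's estimates give
$$G(x,i)=\sum_\alpha\xi(x)^\alpha H_\alpha(i),\qquad \|H_\alpha(i)\|\le\gamma_\alpha,\qquad H_0(i)\succeq2cI.$$
Let $N_0=\lceil\log_2(8p^3n)\rceil$, and let $\sum'$ run over $0<|\alpha|\le N_0$. Then
$$G=\Big[H_0-\big(c+{\textstyle\sum'}\gamma_\alpha\big)I\Big]+{\sum}'\sum_\pm\frac{1\pm\xi^\alpha}2\,\big[\gamma_\alpha I\pm H_\alpha\big]+cI+E,$$
where $\|E(x,i)\|\le2^{-N_0}c$. The matrices in square brackets depend only on $i$ and are positive semidefinite.

Collect these terms over all rectangles $R\times J$, extending their factors by zero outside $R$ and $J$. We obtain, on all of $\mathbb R^d\times[n]$,
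$$G(x,i)=\sum_t\pi_t(x)P_t(i)+cI+E(x,i),\qquad 0\le\pi_t\le1,\quad 0\preceq P_t\preceq2\Gamma I.$$
There is $K=(\log n)^{O(1)}$ such that at most $K$ of the $\pi_t(x)$ are nonzero for each $x$, and at most $K$ of the $P_t(i)$ are nonzero for each $i$. Discard the terms with $P_t\equiv0$.

Put $\eta=c/(4\Gamma K)$ and $C_i=cI-\eta\sum_tP_t(i)$. Then $C_i\succeq\frac c2I$ and
$$G(x,i)=\sum_t\Big(1+\frac{\pi_t(x)}\eta\Big)\eta P_t(i)+\big(C_i+E(x,i)\big). \tag{5}$$

Let $Z_t$ be the concatenation of the vectors $(\eta P_t(i))^{1/2}W_i$ over the $i$ with $P_t(i)\ne0$. The first part of (5) contributes $\sum_t(1+\delta_t)|Z_t|^2$, where $\delta_t=\pi_t/\eta\ge0$ and $\sum_t\delta_t\le K/\eta$. These vectors have at most $pKn$ entries in total.

For the second part, put $Y_i=C_i^{1/2}W_i$ and $E'=C_i^{-1/2}EC_i^{-1/2}$, so that $\|E'\|\le2^{1-N_0}$. We have
$$W_i^{\mathsf T}(C_i+E)W_i=\sum_{a,b=1}^p\sum_\pm\big(1\pm pE'_{ab}(x,i)\big)\frac{(Y_{ia}\pm Y_{ib})^2}{4p}.$$
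This gives $2p^2n$ vectors of length one. The absolute values of their $\delta$'s sum to at most $4p^3n2^{-N_0}\le1/2$.

All entries lie in $\mathcal Z$, because $\mathcal Z$ is a linear space. So Theorem 3 applies with $T=\lceil2K/\eta\rceil+2=(\log n)^{O(1)}$ and $N\le n(\log n)^{O(1)}$. Take $g=2+\lfloor\sqrt{\log n/\log\log n}\rfloor$. $\square$

The restriction on $\tau$ enters only through the following identity.

**Lemma 7.** *Let $\tau=r/s>1$ be admissible, and put $e=r-s$. There is a positive definite matrix $Q$, indexed by $e,\dots,r/2$, such that for all real $\zeta,z$,*
$$\zeta^r-\tau\zeta^sz^e+(\tau-1)z^r=\sum_{k,l=e}^{r/2}Q_{kl}\,\zeta^{r-k-l}(z^k-\zeta^k)(z^l-\zeta^l). \tag{6}$$

*Proof.* For $\tau=2$ take $Q=(1)$. Otherwise $q=r/e\ge4$ and $e$ is odd. Both sides of (6) are homogeneous polynomials of degree $r$, so we may set $\zeta=1$. The left side is then $e/s$ times
$$z^r-qz^e+q-1=\tfrac q2(z^e-1)^2+\big(\tfrac q2-1\big)(z^{2e}-1)^2+z^{2e}P(z^2),$$
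where
$$P(t)=t^A-\tfrac Ae\,t^e+\tfrac Ae-1,\qquad A=\tfrac r2-e.$$
If $q=4$, then $e=1$, $r=4$ and $P=0$, and we are done.

If $q>4$, then $A>e$. Dividing power series gives $P(t)=(1-t)^2\sum_{k=0}^{A-2}c_kt^k$, where $c_k=(A/e-1)(k+1)$ for $k<e$ and $c_k=A-k-1$ for $k\ge e$. All these coefficients are positive. In terms of $w_k=z^k-1$, our polynomial is therefore the quadratic form
$$\tfrac q2w_e^2+\big(\tfrac q2-1\big)w_{2e}^2+\sum_{k=e}^{r/2-2}c_{k-e}(w_k-w_{k+2})^2.$$
Regard the $w_k$ as independent variables. If the form vanishes, then $w_e=w_{2e}=0$ and $w_k$ depends only on the parity of $k$. Since $e$ is odd, $w=0$. So the form is positive definite. $\square$

We shall also use Assouad's theorem [1] in the following form: *for every $d$ and $0<\theta<1$ there are constants $m,C$ and a map $\Phi_{d,\theta}:\mathbb R^d\to\mathbb R^m$ such that*
$$C^{-1}|x-y|^\theta\le|\Phi_{d,\theta}(x)-\Phi_{d,\theta}(y)|\le C|x-y|^\theta\qquad\text{for all }x,y.$$

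We can now prove the main result.

**Theorem 8.** *Fix $d$ and an admissible $\tau$. For all $a_1,\dots,a_n\in\mathbb R^d$ and $\omega_1,\dots,\omega_n\ge0$, the set*
$$\Big\{(x,t):\ \sum_{i=1}^n\omega_i\|x-a_i\|_\tau\le t\Big\}$$
*has a representation of order at most $\sqrt n\exp(O(\sqrt{\log n\log\log n}))$. The implied constant depends only on $d$ and $\tau$.*

*Proof.* For $\tau=1$, the function $F$ is a sum of $d$ one-dimensional Euclidean functions of the form (1). Orders add when functions are added, so we may assume $\tau=r/s>1$. Then $r$ is even, and $s$ and $e=r-s$ are odd.

Put $\rho_i(x)=\|x-a_i\|_\tau$ and $u_i(x)=(x-a_i)/\rho_i(x)$, where $u_i(a_i)$ is any fixed $\ell_\tau$ unit vector. Let $z_{ij}(x)$ be the real $s$-th root of the $j$-th coordinate of $u_i(x)$, so that $\sum_jz_{ij}^r=1$. Define
$$F_y(x)=\sum_{i,j}\omega_i\,z_{ij}(y)^e(x_j-a_{ij}).$$
This function is affine in $x$, and $F_y(y)=F(y)$. Abbreviate $\zeta=z_{ij}(x)$ and $z=z_{ij}(y)$. Then
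$$F(x)-F_y(x)=\sum_i\omega_i\rho_i(x)\Big(1-\sum_j\zeta^sz^e\Big)=\sum_{j}\sum_i\frac{\omega_i}\tau\rho_i(x)\big(\zeta^r-\tau\zeta^sz^e+(\tau-1)z^r\big).$$
By (6) this is nonnegative. By Lemma 1 and subadditivity, it suffices to bound $\operatorname{rk}$ of the inner sum for one fixed $j$. By (6), its $i$-th term equals
$$\frac{\omega_i}\tau\sum_{k,l}Q_{kl}\,m_km_l\,(z^k-\zeta^k)(z^l-\zeta^l),\qquad m_k(x,i)=\rho_i(x)^{1/2}\zeta^{r/2-k}. \tag{7}$$

Put $\theta_k=(r/2-k)/s$. Since $k\ge e$, we have $0\le\theta_k<1/2$. Moreover,
$$m_k=\operatorname{sgn}(x_j-a_{ij})^{r/2-k}\,|x_j-a_{ij}|^{\theta_k}\,\rho_i(x)^{1/2-\theta_k},$$
where the first two factors are omitted if $\theta_k=0$. Define the vector
$$V_k(x,i)=\big(\Phi_{1,\theta_k}(x_j)-\Phi_{1,\theta_k}(a_{ij})\big)\otimes\big(\Phi_{d,1/2-\theta_k}(x)-\Phi_{d,1/2-\theta_k}(a_i)\big),$$
omitting the first factor if $\theta_k=0$. By Assouad's theorem, $|V_k|$ and $|m_k|$ are within constant factors of each other.

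Let $W_i$ be the concatenation, over $k=e,\dots,r/2$, of the vectors
$$\sqrt{\omega_i/\tau}\;\big(z_{ij}(y)^k-z_{ij}(x)^k\big)\,V_k(x,i).$$
Take as $L_1,\dots,L_h$ the constant $1$, the coordinates of the maps $\Phi_{1,\theta_k}(x_j)$ and $\Phi_{d,1/2-\theta_k}(x)$ used above, and their pairwise products. Their number is a constant. For each $i$, the entries of $V_k(\cdot,i)$ are linear combinations of these functions. Hence the entries of $W_i$ lie in $\mathcal Z$.

Where $V_k\ne0$, set
$$b_k=\frac{m_kV_k}{|V_k|^2},\qquad \beta_k=\frac{m_k^2}{|V_k|^2}.$$
Where $V_k=0$, set $b_k=0$ and $\beta_k=1$. In both cases $m_k=b_k^{\mathsf T}V_k$ and $m_k^2=\beta_k|V_k|^2$. Let $\lambda>0$ be the least eigenvalue of $Q$, and define the block matrix
$$G(x,i)=\big[(Q-\lambda I)_{kl}\,b_kb_l^{\mathsf T}\big]_{k,l}+\lambda\operatorname{diag}(\beta_kI). \tag{8}$$
Then $W_i^{\mathsf T}G(x,i)W_i$ equals (7).

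It remains to check the hypothesis of Lemma 6. By parts 1–3 of Lemma 5, the kernels $\rho_i(x)$, $m_k$, $|V_k|^2$ and $m_k^2/|V_k|^2$, and the entries of $b_k$, are prepared. Take a common light partition for them. The entries of $b_k$ are bounded by a constant. On each rectangle, either $V_k\equiv0$ and $\beta_k\equiv1$, or $\beta_k=m_k^2/|V_k|^2$ lies between positive constants. By part 4 of Lemma 5, on each rectangle the $b_k$ are analytic and the $\beta_k$ are units.

The first term of (8) is positive semidefinite for any vectors $b_k$, and the second is positive definite for any $\beta_k>0$. So the analytic matrix function that expresses $G$ is positive definite on its whole cube. Thus $G$ is a unit on each rectangle, and Lemma 6 completes the proof. $\square$

**Remark 9.** For the Euclidean norm the argument is shorter. With $\Phi=\Phi_{d,1/2}$, it rests on the identity
$$F(x)-F_y(x)=\sum_i\frac{\omega_i}2\cdot\frac{|x-a_i|}{|\Phi(x)-\Phi(a_i)|^2}\cdot\Big|\big(\Phi(x)-\Phi(a_i)\big)\otimes\big(u_i(x)-u_i(y)\big)\Big|^2.$$
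The middle factor, read as $1$ at $x=a_i$, stays between two positive constants however the points are placed. The map $\Phi$ is a fractal, but it serves only to select the affine subspace in Lemma 1. The resulting formulation is an ordinary finite LMI.

**Corollary 10.** *The bound (2) also holds for the sublevel sets of $F$, in particular for the regions bounded by the weighted $n$-ellipses and $n$-ellipsoids of [14]. It holds as well when each demand point has its own $\ell_\tau$ norm, with $\tau$ in a fixed finite set of admissible values. Restricting $x$ to a set with a representation of order $m$ adds $m$ to the order.*

*Proof.* For the first claim, fix $t$. For the second, group the points by norm and add the resulting functions. For the third, merge the two representations block-diagonally. $\square$

## 4 Optimality of the representation

This section shows that the exponent in Theorem 8 cannot be lowered. We follow the degree method of [8, 9]. Throughout, $d\ge2$, the points $a_i$ are distinct, the weights are positive, and $\tau=r/s>1$ is any rational number in lowest terms. As before, $e=r-s$. For $\tau=2$, the next lemma is the Galois argument of [14].

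**Lemma 11.** *A nonzero polynomial that vanishes at $(x,F(x))$ for all $x$ in an open ball has degree at least $r^n$.*

*Proof.* Shrink the ball so that it avoids the hyperplanes $x_j=a_{ij}$. On it, write $x_j-a_{ij}=\epsilon_{ij}\vartheta_{ij}^s$ with $\epsilon_{ij}=\pm1$ and $\vartheta_{ij}>0$. Put $P_i=\sum_j\vartheta_{ij}^r$. Then
$$\nabla P_i=\tau\,(\epsilon_{ij}\vartheta_{ij}^e)_j,\qquad \nabla P_i\cdot(x-a_i)=\tau P_i. \tag{9}$$
Let $\mathbb L\supset\mathbb C(x)$ be the field generated over $\mathbb C$ by all the functions $\vartheta_{ij}$. We claim that for each $i$ there is a valuation $v:\mathbb L^*\to\mathbb Z$ with $v(P_i)=1$ and $v(P_k)=0$ for $k\ne i$.

The functions $\vartheta_{i1},\dots,\vartheta_{id}$ are algebraically independent. Choose an irreducible factor $\pi$ of $P_i$ in the polynomial ring that they generate, as follows.

- If $d\ge3$, then $P_i$ is irreducible, and we take $\pi=P_i$.
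- If $d=2$, take $\pi=\vartheta_{i2}-\kappa\vartheta_{i1}$ with $\kappa^r=-1$ and $\kappa^s\notin\mathbb R$. This is possible because the $r$ numbers $\kappa^s$ are distinct and have modulus one, and for $r=2$ they are $\pm\sqrt{-1}$.

Each $x_j-a_{kj}$ is a nonzero polynomial in $\vartheta_{ij}$ alone, so its $\pi$-adic valuation is zero. Adjoining roots of such elements causes no ramification in residue characteristic zero. So the $\pi$-adic valuation extends to $v:\mathbb L^*\to\mathbb Z$, with $v(P_i)=1$ and $v(\vartheta_{kj})=0$ for all $k,j$.

Suppose that $v(P_k)>0$ for some $k\ne i$, and work in the residue field. It has transcendence degree $d-1$ over $\mathbb C$ and is algebraic over the field generated by the residues of the $x_j$. Hence $dx_1,\dots,dx_d$ satisfy exactly one linear relation there, up to a factor. Differentiating $P_i=0$ and $P_k=0$ shows that the nonzero vectors $\nabla P_i$ and $\nabla P_k$ are proportional. By (9),
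$$\nabla P_i\cdot(x-a_i)=\nabla P_i\cdot(x-a_k)=0,\qquad\text{so}\qquad\nabla P_i\cdot(a_k-a_i)=0.$$
If $d\ge3$, this says that $P_i$ divides a nonzero polynomial of degree $e<r$, which is impossible. If $d=2$, it says that $x-a_i$ is parallel to the real vector $a_k-a_i$, although its slope is $\pm\kappa^s\notin\mathbb R$. The claim follows.

Thus $P_1,\dots,P_n$ generate a subgroup $(\mathbb Z/r)^n$ of $\mathbb L^*/(\mathbb L^*)^r$. By Kummer theory, automorphisms over $\mathbb L$ multiply the roots $P_i^{1/r}$ by arbitrary, independent $r$-th roots of unity. Since $\gcd(r,s)=1$, the same is true of the distances $\|x-a_i\|_\tau=(P_i^{1/r})^s$. These are linearly independent, since they belong to distinct characters. Hence $F$ has $r^n$ distinct conjugates over $\mathbb L$, and all of them are roots of the given polynomial. $\square$

**Theorem 12.** *Suppose that the epigraph of $F$ is the projection of a set defined by finitely many linear constraints and by LMIs of orders $m_1,\dots,m_p$. Then*
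$$m_1^2+\dots+m_p^2\ge c\,n\log r,$$
*where $c>0$ depends only on $d$.*

*Proof.* Put $k=\sum_bm_b^2$. By Lemma 11 the epigraph is not polyhedral, so $k\ge1$.

For a set $\mathcal A$ of the linear inequalities, consider the points $x$ such that $(x,F(x))$ has a feasible lift at which exactly the inequalities in $\mathcal A$ are active. These finitely many semialgebraic sets cover $\mathbb R^d$, so one of them contains a ball $U$. Turn the inequalities of that $\mathcal A$ into equations and drop the other linear inequalities. Let $E$ be the projection of the new system onto $(x,t)$.

For fixed $x\in U$, the chosen lift is a local minimizer of $t$ in the new system, hence a global one by convexity. So $(x,F(x))$ is a boundary point of $E$.

Write the matrix of the $b$-th LMI as $Y_bY_b^{\mathsf T}$ and eliminate the other auxiliary variables linearly. Summing the squares of the remaining equations shows that $E$ is the projection of the real zero set of one polynomial of degree at most four in $d+1+k$ variables. By quantifier elimination [2], such a projection is a Boolean combination of sign conditions on finitely many nonzero polynomials of degree $2^{O(k)}$. Every boundary point of $E$ is a zero of one of them. Hence one of them vanishes on the graph of $F$ over a smaller ball, and Lemma 11 gives $r^n\le2^{O(k)}$. $\square$

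**Corollary 13.** *Fix $d\ge2$ and an admissible $\tau>1$. For every instance with $n$ distinct points and positive weights, the least order of a representation of the epigraph of $F$ is $n^{1/2+o(1)}$. If only LMIs of order at most $b\le\sqrt n$ are allowed, together with linear constraints, then the least number of LMIs is $n/b^{2-o(1)}$ as $b\to\infty$.*

*Proof.* Theorem 12 gives both lower bounds, and Theorem 8 gives the first upper bound. For the second, divide the points into groups of size $b^{2-o(1)}$, small enough for Theorem 8 to give order at most $b$ for each group. $\square$

## 5 Conclusions

We have determined, up to a factor $n^{o(1)}$, the least matrix order of a semidefinite formulation of the Euclidean Fermat–Weber problem in every fixed dimension $d\ge2$. The same answer holds for a set of $\ell_\tau$ norms that is dense in $1<\tau\le4/3$. The linear growth of the formulations in [5, 14] is unavoidable for blocks of bounded order, while one large block is almost quadratically smaller. In particular, the degree method gives the right exponent for a classical convex set in $\mathbb R^3$.

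These results concern the existence of formulations with real coefficients. We make no claim about their bit size or the time needed to construct them, and they are not meant to compete with algorithms such as [6].

Three questions remain open. The first is whether the factor $n^{o(1)}$ can be removed. The second is whether Theorem 8 holds for all rational $\tau$. The third is whether it extends to convex ordered median functions with nonconstant $\lambda$ weights, where the sorting of the distances would also have to be compressed.
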